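# A generalization barrier for loss-based learning in overparameterized binary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the binary random features model of Baldassi et al., the test error can be lowered by imposing a margin, by averaging solutions, or by favoring high local entropy. We determine how far such methods can go. We consider $N$ sign features and $P$ patterns labelled by a perceptron in dimension $D$, in the proportional limit with $\alpha_T=P/D$ large. At every degree of overparameterization, Gibbs sampling with any non-increasing loss that has a Lipschitz right tail leaves an error of at least $c\,\alpha_T^{-5/6}$. The loss may be non-convex, may contain hard constraints, and may be chosen knowing the teacher. The bound extends to a fixed number of coupled replicas and to barycenters of solutions. For sufficiently large $N/P$, an explicit loss attains the exponent $5/6$, while maximum margin solutions have exponent $2/3$. In the same regime, a polynomial-time algorithm that sees only the features finds binary solutions with the optimal exponent $1$.

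---

An overparameterized network fits its training set in exponentially many ways, and its predictions depend on which fit is selected. The selection is usually controlled through the energy. One changes the loss, adds a margin, tunes a temperature, or couples several copies of the network.

Baldassi, Lauditi, Malatesta, Pacelli, Perugini and Zecchina [1] studied these choices for binary weights on top of random features. Their replica computations and simulations support two conclusions: (i) typical solutions are isolated and predict poorly; (ii) high-margin solutions, which lie in wide flat regions, predict better, as does the barycenter of the solutions with an optimized margin.

Here we ask how much more can be gained by redesigning the energy. For a perceptron acting directly on the teacher's inputs, standard losses reach the Bayes rate $1/\alpha_T$ [2]. We prove that in the model of [1] a broad class of monotone losses cannot, however wide the network. The best rate in this class is $\alpha_T^{-5/6}$. Reaching it requires giving up most of the available margin: beyond a certain scale, the best achievable error grows as the square root of the normalized margin.

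Better solutions exist and, in wide networks, are easy to find. They are, however, exponentially outnumbered by configurations whose distribution of training stabilities is at least as good. The proof establishes this by direct comparison, without computing a free entropy or assuming replica symmetry.

Sec. I describes earlier work and the model. Sec. II states the lower bounds and Sec. III the constructions. The proofs are in the appendices.

## I. Loss-based learning with binary random features

*Related work.* The Bayes error for a spherical teacher perceptron is asymptotic to $0.442/\alpha_T$ [3], and a suitable loss attains it [2,4]. The limits of convex losses with a ridge penalty are studied in [5]. The nonlinear part of random features is known to act as an implicit ridge [6], which turns the maximum margin classifier into a soft margin one [7]. This effect drives our barrier. A heuristic argument that random features regression is not Bayes optimal at finite width appears in [8]; our obstruction persists as the width grows.

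Chen and El Alaoui [9] prove a large deviation principle for the test error of uniformly sampled spherical interpolators at small load. An exponent $1/3$ due to patterns near the decision boundary arises in online learning [10]. We know of no earlier loss-independent lower bound in the model of [1] that decays more slowly than $1/\alpha_T$ at all widths.

Several of our tools are borrowed. Maximizing the mean stability under margin constraints was studied in [11]. Lemma 6 is a version of the multiscale construction of Kim and Roche [12]. Our proof of Gaussian equivalence follows the methods of [13]. Repairing constraints with a few spare weights, and rounding by discrepancy methods, come from [14].

*The model.* The patterns $\xi^\mu\in\mathbb R^D$ and the columns $F_i$ of the $D\times N$ feature matrix are independent standard Gaussian vectors. The teacher is a unit vector $\theta$. Writing $z_\mu=\operatorname{sign}(\theta\cdot\xi^\mu)\,\xi^\mu$, the stabilities of $w\in\{\pm1\}^N$ are
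$$\Delta(w)=Xw/\sqrt N,\qquad X_{\mu i}=\operatorname{sign}(F_i\cdot z_\mu).$$
A solution with margin $\kappa\ge0$ has $\Delta_\mu\ge\kappa$ for all $\mu$. The test error $\epsilon_g(w)$ is the probability that a fresh pattern has negative stability.

We let $N\to\infty$ with $\alpha=P/N$ and $\alpha_T=P/D$ fixed. **Throughout, $\alpha_T$ exceeds a sufficiently large absolute constant.** All statements hold with probability tending to one, and the constants $c,C>0$ in the theorems are absolute. We set
$$p=\sqrt{2/\pi},\qquad \mu_\star^2=1-p^2,\qquad A=\frac{\mu_\star^2}{p^2\alpha_T}.$$
The linear part of the student is $s(w)=pFw/\sqrt{ND}$. Its component along the teacher, $M=\theta\cdot s$, is the order parameter of the same name in [1].

*Ensembles.* A loss $\ell:\mathbb R\to(-\infty,+\infty]$ is *admissible* if it is non-increasing, and is finite and $L$-Lipschitz on $[L,\infty)$ for some $L$ independent of $N$. Otherwise it may depend arbitrarily on $N$, the data, the features and the teacher. We absorb the temperature into $\ell$.

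This class contains the error-counting loss at every temperature, including zero, with any margin up to the maximum. It also contains the hinge and cross-entropy losses at every fixed positive temperature.

Let $E(w)=\sum_\mu\ell(\Delta_\mu(w))$, assumed finite for some $w$. For a fixed integer $y\ge1$ and a fixed $\gamma\ge0$, the *ensemble* of $\ell$ is the law of $w^1$ under the weight
$$\sum_{\tilde w\in\{\pm1\}^N}\ \prod_{j=1}^y e^{-E(w^j)+\gamma\, w^j\cdot\tilde w}.$$
For $y=1$ this is the Gibbs measure. For $y>1$ it is the robust ensemble used to target high local entropy [15].

## II. Generalization vs margin: lower bounds

*Learning curves.* In the strongly overparameterized regime, our results separate four levels of performance:

(1) Typical zero-margin solutions have error at least $c\,\alpha_T^{-1/3}$.

(2) Maximum margin solutions have error of order $\alpha_T^{-2/3}$.

(3) The best admissible loss has error of order $\alpha_T^{-5/6}$.

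(4) The best algorithm that sees only the features has error of order $\alpha_T^{-1}$.

*Arbitrary admissible losses.* Our main result holds at every width.

**Theorem 1.** *Let $\alpha>0$, and consider the ensemble of any admissible loss.*

*(a) A sample from the ensemble has $\epsilon_g\ge c\,\alpha_T^{-5/6}$.*

*(b) Fix $h\in[A^{2/3},1/4]$. If the ensemble gives mass $1-o(1)$ to weights with $\min_\mu\Delta_\mu\ge4hM$, then a sample has $\epsilon_g\ge c\sqrt{h/\alpha_T}$.*

*Both bounds also hold for the barycenter $\bar w$ of the ensemble, provided $\|\bar w\|^2/N$ is bounded away from zero. This condition is automatic if the ensemble is supported on solutions.*

A heuristic explains the exponent. Normalize $M=1$, and let $g(u)$ be the mean stability that the nonlinear part of the features adds to a pattern at distance $u$ from the teacher's boundary. We will show that $\mathbb E[ug(u)]=A$ and that $g$ cannot fall with slope steeper than $-1$. If $g(0)=h$, the norm of $g$ is therefore at least of order $\max(A,h^{3/2})$.

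The patterns push the student sideways with a force of order $\|g\|/\sqrt{\alpha_T}$, against a stiffness of order $h$. The resulting angle is at least of order $\max(A/h,\sqrt h)/\sqrt{\alpha_T}$, which is smallest at $h=A^{2/3}$.

*Solutions with a prescribed margin.* The ensembles analyzed in [1] obey stronger bounds.

**Theorem 2.** *Let $\alpha>0$, and consider the uniform measure on solutions with any feasible margin $\kappa\ge0$. A sample $w$ and the barycenter $\bar w$ satisfy*
$$\epsilon_g(w)\ge c\Big(\frac{\alpha_T^{-1/3}}{1+\kappa}+\alpha_T^{-2/3}\Big),\qquad \epsilon_g(\bar w)\ge c\sqrt{\min(\kappa,1)}\;\alpha_T^{-2/3}.$$

## III. Reaching and crossing the barrier

*An optimal loss.* Let $u$ be the absolute value of a standard Gaussian. Define $h_*\asymp\alpha_T^{-1/3}$ by $\mathbb E[u(h_*-u)_+]=A$.

**Theorem 3.** *Let $h\in[A^{2/3},h_*]$, and let $\alpha$ be small enough in terms of $\alpha_T$ and $h$. There is $\kappa\asymp h\sqrt{N/D}$ such that solutions with margin $\kappa$ exist, and a Gibbs sample for the loss*
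$$\ell(\Delta)=\begin{cases}+\infty,&\Delta<\kappa,\\-\Delta/\alpha,&\Delta\ge\kappa\end{cases}$$
*has $M\asymp\sqrt{N/D}$ and $\epsilon_g\le C\sqrt{h/\alpha_T}$. For $h=h_*$, these bounds hold for every solution with margin $\kappa$.*

The choice $h=A^{2/3}$ matches Theorem 1(a), and the other choices match Theorem 1(b). The case $h=h_*$, together with Theorem 2, gives the exponent $2/3$ for maximum margin solutions.

*An optimal algorithm.* The barrier can be crossed by using the spectrum of the feature matrix to remove the implicit ridge.

**Theorem 4.** *Let $\alpha$ be small enough in terms of $\alpha_T$. A randomized polynomial-time algorithm, given only $X$ and $D$, finds a binary solution with $\epsilon_g\le C/\alpha_T$.*

This order is optimal for algorithms that see only features and labels. The joint law of features and labels does not depend on $\theta$, so the teacher may be taken uniform on the sphere, and the Bayes bound [3] applies.

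## IV. Concluding remarks

The advantage of high-margin over typical solutions found in [1] amounts to a change of exponent. Rewarding the mean stability at a much smaller margin improves the exponent again, and no admissible loss improves it further.

Our constants are not sharp, and the results do not address the moderate values of $\alpha_T$ simulated in [1]. For the zero-margin barycenter we prove only the bound $c\,\alpha_T^{-5/6}$, although we expect its exponent to be $2/3$. Non-monotone losses, a diverging number of replicas, and out-of-equilibrium dynamics remain open.

## Appendix A: Notation and Gaussian equivalence

By rotation invariance, take $\theta=e_1$. The matrix with rows $z_\mu$ is then $Z=(u,Y)$, where $u$ has independent half-normal entries and $Y$ is an independent standard Gaussian matrix. Write
$$s=(M,v),\qquad t=Yv,\qquad \Delta=Mu+t+\zeta .$$
On $\mathbb R^P$ we use $\langle x,x'\rangle=x\cdot x'/P$ and $|x|^2=\langle x,x\rangle$, while $\|\cdot\|$ is the Euclidean or operator norm. Functions and inequalities act entrywise. An error $o(1)$ in $\mathbb R^P$ is measured in $|\cdot|$.

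The *Gaussian model* has the same $Z$ and $F$, but $\zeta=\mu_\star\eta w/\sqrt N$, with $\eta$ an independent standard Gaussian $P\times N$ matrix.

The cosine matrices of the $F_i$ and of the $z_\mu$ have bounded norm and off-diagonal entries $O(\sqrt{\log N/N})$. This has three consequences.

*Tails.* If a Gaussian vector $G$ has standard coordinates and covariance at most $\Lambda I$, then $\mathbb E\prod_i f_i(G_i)\le\prod_i(\mathbb Ef_i(G_i)^\Lambda)^{1/\Lambda}$ for $f_i\ge0$ [16]. Hence
$$\mathbb E\exp\Big(\sum_i a_i\operatorname{sign}G_i\Big)\le e^{\Lambda\|a\|^2/2}.$$
So the rows of $X$ are independent and subgaussian given $F$. Its columns are independent and subgaussian given $Z$, with a constant depending only on $\alpha_T$. In particular $\|X\|=O(\sqrt N)$.

*Covariances.* For either cosine matrix $\Sigma$, the entrywise powers of order at least three equal $I+o(1)$ in operator norm. By Hermite expansion, the corresponding vector of signs has covariance $p^2\Sigma+\mu_\star^2I+o(1)$.

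*Central limit theorem.* Given $F$ and a fixed number of vectors $w^j\in[-1,1]^N$, the laws of $(u_\mu,t_\mu(w^j),\Delta_\mu(w^j))_j$ in the two models are at bounded-Lipschitz distance $o(1)$, uniformly in the $w^j$.

To see this, note that before multiplication by the label a linear combination has the form $\sum_ia_i\operatorname{sign}(F_i\cdot\xi/\|F_i\|)+b\cdot\xi$, with $\|a\|_\infty=O(N^{-1/2})$ and $\|b\|=O(1)$. Replacing $\operatorname{sign}$ by $\tanh(\cdot/\varepsilon)$ causes an $L^2$ error that vanishes with $\varepsilon$, uniformly in $N$, by the same Hermite expansion. The smoothed function has gradient $O(1)$ and Hessian $O(N^{-1/2})$. By [17], its total variation distance from a normal law is at most a constant times the product of these bounds, divided by its variance. The case of vanishing variance is trivial, and the covariances of the two models agree. Finally, multiplication by the label is almost everywhere continuous.

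Consequently, if $w\in[-1,1]^N$ and $q=\|w\|^2/N$ is bounded below,
$$\epsilon_g(w)=\frac1\pi\operatorname{arccot}\frac{M}{\sqrt{\|v\|^2+\mu_\star^2q}}+o(1).\tag{1}$$

Also, a given stability of a binary $w$ lies in $[-\delta,\delta]$ with probability $O(\delta)+o(1)$. A union bound shows that, for small $\delta=\delta(\alpha)$, no binary $w$ has half its stabilities there. Every solution thus has $\langle1,\Delta\rangle\ge\delta/2$, and so does every average of solutions. Since $\|X\|=O(\sqrt N)$, such an average has $q$ bounded below.

## Appendix B: Entropy of stability profiles

### 1. The entropy function

The *profile* $m(w)$ consists of $M$, $\|v\|$, and the empirical law of $(u_\mu,t_\mu,\Delta_\mu)$. Its metric is the sum of the two scalar distances and the bounded-Lipschitz distance. In both models, all profiles lie in a compact set defined by bounds on $|M|$, $\|v\|$, $\mathbb Et^2$, $\mathbb E\Delta^2$ and $\mathbb Eu^4$.

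It suffices to prove the theorems along a further subsequence of any subsequence of sizes.

**Lemma 1.** *Along such a subsequence there is an upper semicontinuous function $S$, with values in $\{-\infty\}\cup[0,\log2]$, such that the following holds in both models.*

*(a) A closed set $\mathcal C$ contains the profiles of at most $\exp(N\max_{\mathcal C}S+o(N))$ weight vectors, and of none if the maximum is $-\infty$.*

*(b) If $S(m)\ge0$, there is a nonempty set $\mathcal W_m$ of $e^{NS(m)+o(N)}$ vectors on which, uniformly, $m(w)\to m$ and $|1_I\Delta|\to0$ for all sets $I$ of $o(P)$ patterns.*

*Proof.* Consider
$$\Phi_N(m,\beta)=\frac1N\log\sum_w e^{-\beta N\operatorname{dist}(m(w),m)}.$$
Changing one pattern changes each exponent by $O(1)$, so $\Phi_N$ concentrates given $F$.

Now exchange the two models one row at a time. Let $\mathbb E_w$ denote the Gibbs average with that row's triple set to zero. The row contributes $\log\mathbb E_we^{-\psi_w}$ to $N\Phi_N$, where the $\psi_w$ are uniformly bounded Lipschitz functions of the triple. Approximate the logarithm uniformly by a polynomial. Each monomial involves finitely many weight vectors, so by the central limit theorem the exchange alters the expectation by $o(1)$. The two conditional means of $\Phi_N$ therefore differ by $o(1)$. In the Gaussian model this mean is $O(N^{-1/2})$-Lipschitz in $F$, so it concentrates too.

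The functions $\Phi_N$ are $\beta$-Lipschitz in $m$. Along a subsequence they have deterministic limits $\Phi(m,\beta)$ for all integers $\beta\ge1$. Put $S=\inf_\beta\Phi$. The number $\mathcal N_\delta$ of vectors with profile within $\delta$ of $m$ satisfies
$$e^{N\Phi_N}-2^Ne^{-\beta\delta N}\le\mathcal N_\delta\le e^{N(\Phi_N+\beta\delta)}.$$
Compactness gives (a). Integrality of $\mathcal N_\delta$ excludes finite negative values of $S$. Letting $\delta\to0$ slowly gives (b), apart from the condition on $I$.

For that condition, fix $\varepsilon>0$ and a set $I$ of $\rho P$ patterns. Consider the vectors whose profile, with the triples in $I$ set to zero, is within $3\rho$ of $m$. They include the set just constructed, and they number at most $e^{N(S(m)+o_\rho(1))}$. Given $F$, this collection is independent of the rows in $I$.

Each vector has $|1_I\Delta|^2>\varepsilon$ with probability at most $2^{\rho P}e^{-c'\varepsilon P}$, where $c'=c'(\alpha,\alpha_T)$. For small $\rho$, Markov's inequality and a union bound over $I$ leave at most $e^{NS(m)-c'\varepsilon P/2}$ such vectors. Discard them, and let $\varepsilon\to0$ slowly. ∎

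### 2. Enforcing constraints exactly

This subsection concerns the original model. We use the following rounding theorem [18]. If a $P\times n$ matrix has entries in $[-1,1]$, any point of $[-1,1]^n$ can be rounded to a vertex, in randomized polynomial time, while changing each entry of its image by at most $C\sqrt{n'\log(2P/n')}$. Here $n'=\min(n,P)$.

**Lemma 2.** *There is $c_1=c_1(\alpha_T)\in(0,1)$ with the following property. Fix a set $J$ of $n=\Theta(N)$ columns and $\rho\in(0,1]$ with $\rho^2\log(\mathrm e/\rho)\le c_1n/P$. For every $e\in\mathbb R^P$ with $|e|\le c_1n/\sqrt{NP}$, one can efficiently find $w_J\in\{\pm1\}^J$ such that*
$$X_Jw_J/\sqrt N\ge e-|e|/\rho-C\sqrt{(n'/N)\log(2P/n')}.$$
*The term $|e|/\rho$ can be omitted when $\rho=1$.*

*Proof.* Let $\mathcal K$ be the set of unit vectors $\lambda$ with $\|\lambda\|_1\le\rho\sqrt P$. Given $Z$, the variable $X_i\cdot\lambda$ is subgaussian with variance at least $\mu_\star^2/2$. Thus $\mathbb E\min(|X_i\cdot\lambda|,1)$ is bounded below.

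By symmetrization and contraction, the expected maximal deviation of $\sum_{i\in J}\min(|X_i\cdot\lambda|,1)$ over $\mathcal K$ is at most $4\mathbb E\sup_{\mathcal K}|\lambda\cdot r|$, where each entry of $r$ is a sum of $n$ random signs. Splitting these entries at height $C\sqrt{n\log(\mathrm e/\rho)}$ bounds this by $C\rho\sqrt{nP\log(\mathrm e/\rho)}$. For small $c_1$, bounded differences then give $\|X_J^\top\lambda\|_1\ge c_1n$ on $\mathcal K$.

If no $x\in[-1,1]^J$ satisfied $X_Jx/\sqrt N\ge e-|e|/\rho$, separation would give a unit vector $\lambda\ge0$ with
$$\|X_J^\top\lambda\|_1/\sqrt N<\sqrt P\,|e|-\|\lambda\|_1|e|/\rho .$$
This is impossible both inside and outside $\mathcal K$. For $\rho=1$, all unit vectors lie in $\mathcal K$ and the last term is unnecessary. Now round $x$. ∎

Let $\nu(m)$ be the law of $\Delta$ under $m$. We write $\nu'\succeq\nu+\delta$ when $\nu'$ stochastically dominates $\nu$ shifted by $\delta$.

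**Lemma 3.** *Suppose $S(m')\ge0$ and $\nu(m')\succeq\nu+\delta$ with $\delta>0$. For all $T,\varepsilon>0$ there is a neighborhood $\mathcal U$ of $\nu$ with the following property. Simultaneously for all $x\in\mathbb R^P$ with empirical law in $\mathcal U$, at least $e^{N(S(m')-\varepsilon)}$ weight vectors have stabilities that, after reordering, are at least $\min(x,T)$.*

*Proof.* Put each column in $J$ independently with a small probability $\vartheta$. For $w\in\mathcal W_{m'}$, deleting these columns leaves stabilities $(1-\vartheta)\Delta+r$, with $\mathbb E_Jr_\mu^6\le15\vartheta^3+o(1)$. Hence
$$\mathbb E_J|(-r-\delta/8)_+|^2\le C\vartheta^3/\delta^4.$$
Set $c_2=c_1/(2\sqrt\alpha)$. This norm is at most $c_2\vartheta/2$ except with probability $O(\vartheta)$. For small $\vartheta$, we can therefore choose $J$ so that:

- $\vartheta N/2\le\#J\le2\vartheta N$;
- the norm bound holds for at least half of $\mathcal W_{m'}$;
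- Lemma 2 applies with $\rho=8c_2\vartheta/\delta$.

Take such a $w$, and arrange $x$ in the same order as $\Delta(w)$. Weak convergence implies convergence in measure of quantile functions. Thus $\Delta\ge x+\delta/2$ outside a set $I$ whose density tends to zero as $\mathcal U$ shrinks. If $\vartheta(T+\delta)\le\delta/8$, the deficit satisfies
$$e:=\big(\min(x,T)+\delta/4-(1-\vartheta)\Delta-r\big)_+\le(-r-\delta/8)_++1_I\big(T+\delta+(-\Delta)_+\big).$$
By Lemma 1(b), $|e|\le c_2\vartheta$ for small $\mathcal U$. Lemma 2 supplies new weights on $J$ that cover this deficit up to $\delta/4$. The resulting map is at most $2^{\#J}$-to-one, so taking $\vartheta$ small finishes the proof. ∎

## Appendix C: Proof of the barrier

Call a profile $m$ with $S(m)\ge0$ *dominated* if there are $m'$ and $\delta>0$ with
$$S(m')>S(m),\qquad \nu(m')\succeq\nu(m)+\delta .$$
Since $S$ is common to both models, we may test this property in the Gaussian model.

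### 1. Rotating the disorder

Stack $F$ and $\eta$ into a standard Gaussian matrix $W$, and set
$$\omega(w)=\mu_\star Ww/\sqrt{NP}=(\sqrt A\,s,\ \zeta/\sqrt P).$$
A *move* is a triple $(Z',s_0,\zeta_0)$ such that $Z'$ has the law of $Z$ and $(Z,Z',s_0,\zeta_0)$ is independent of $W$. Write $\omega_0=(\sqrt As_0,\zeta_0/\sqrt P)$. We require $\|\omega_0\|$ and $\langle1,\zeta_0\rangle$ to converge to constants.

**Lemma 4.** *Suppose there are a move and a constant $c_0>0$ such that each $w\in\mathcal W_m$ satisfies*
$$Z'(s+s_0)+\zeta+\zeta_0\ge\Delta-o(1),\qquad \|\omega+\omega_0\|^2-\|\omega\|^2=-c_0+o(1),$$
*with conditional probability $1-o(1)$ given $(Z,W)$, uniformly in $w$. Then $m$ is dominated.*

*Proof.* Add a small constant $\delta>0$ to $\zeta_0$. The first relation now holds with $\Delta+\delta$, and the second with another positive constant.

Let $\hat e=\omega_0/\|\omega_0\|$. Then $\hat e\cdot\omega$ and $\hat e\cdot(\omega+\omega_0)$ converge to constants $p_0,p_1$ with $|p_1|<|p_0|$. Choose $\psi$ with $\cos\psi=p_1/p_0$. For a fresh standard Gaussian $\chi\in\mathbb R^N$, define
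$$W'=W+\hat e\big((\cos\psi-1)W^\top\hat e+\sin\psi\,\chi\big)^\top,\qquad \chi'=-\sin\psi\,W^\top\hat e+\cos\psi\,\chi .$$
This rotates two independent Gaussian rows. Therefore $(Z',W')$ is an instance of the Gaussian model, and $\chi'$ is independent of it.

Most $w\in\mathcal W_m$ satisfy the hypotheses and have $\chi\cdot w=o(N)$. For these vectors $\omega'(w)=\omega+\omega_0+o(1)$. Their new profiles therefore approach the closed set
$$\mathcal T=\{m':\nu(m')\succeq\nu(m)+\delta\}.$$
These vectors also satisfy $|\chi'\cdot w|\ge c'N$, because $p_0\sin\psi\ne0$. Given $(Z',W')$, each vector has this last property with probability at most $2e^{-c'^2N/2}$. Markov's inequality and Lemma 1(a) give $S(m)\le\max_{\mathcal T}S-c'^2/2$. ∎

We call $\|\omega+\omega_0\|^2-\|\omega\|^2$ the *cost* of the move.

### 2. Undominated profiles

Fix $h\in[A^{2/3},1/4]$ and put $\tau=\sqrt{h/\alpha_T}/48$. Note that $h/\tau\ge c\,\alpha_T^{1/6}$. Let $f(u)$ be proportional to $u+h^{-1/2}1_{u\le3h}$, normalized by $\mathbb Ef^2=1$. The normalizing divisor is at most $3$. With $G'$ an independent standard Gaussian, define
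$$u'=|u\cos\tau-G'\sin\tau|,\qquad \bar f(u)=\mathbb E[f(u')\mid u].$$
The function $\bar f$ is continuous, has linear growth, and satisfies
$$\mathbb E\bar f^2\le1,\qquad \bar f(u)\ge\tfrac16\big(u+h^{-1/2}1_{u\le2h}\big).\tag{2}$$

**Lemma 5.** *Let $S(m)\ge0$ and suppose $m$ is not dominated. Assume either that $h=A^{2/3}$, or that $\Delta\ge4hM$ almost surely under $m$. Then*
$$\mathbb E_m[t\bar f(u)]\ge\frac{\tau M}{3\sqrt{\alpha_T}}.\tag{3}$$

*Proof.* Put $g(u)=\mathbb E_m[\zeta\mid u]$ and $a(u)=\mathbb E_m[t\mid u]$. For fixed $\varphi\in L^2$, approximation by bounded continuous functions gives $\langle\zeta,\varphi(u)\rangle\to\mathbb E[g\varphi]$ and $\langle t,\varphi(u)\rangle\to\mathbb E[a\varphi]$, uniformly on $\mathcal W_m$. We first establish four properties.

*(i) $g\ge0$.* Otherwise the move $(Z,0,\varepsilon1_{g(u)<0})$ has negative cost for small $\varepsilon>0$.

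*(ii) $\mathbb E[ug]=AM$.* The move $(Z,\varepsilon\theta,-\varepsilon u)$ preserves the stabilities and costs $2\varepsilon(AM-\mathbb E[ug])+O(\varepsilon^2)$. Either sign of $\varepsilon$ is allowed. In particular, $M\ge0$.

*(iii) If $M>0$, then $g(u)+Mu$ has a non-decreasing version.* Otherwise there are two bounded sets of equal positive measure, one to the left of the other, with this function strictly larger on the left set. Let $u\mapsto u^*$ exchange them, preserving measure. The move $((u^*,Y),0,M(u-u^*))$ preserves the stabilities. Its cost is $2M\,\mathbb E[(g+Mu)(u-u^*)]<0$.

*(iv) $a\ge0$.* Otherwise $\mathbb E[a\varphi]<0$ for some bounded $\varphi$ with $\inf\varphi>0$. Let $\hat\varphi=\varphi(u)/\|\varphi(u)\|$. Obtain $Y'$ from $Y$ by replacing the component $\hat\varphi^\top Y$ with a fresh Gaussian row. For most $w\in\mathcal W_m$, the stabilities increase by $-\varphi(u)\,\mathbb E[a\varphi]/\mathbb E\varphi^2+o(1)$, and the main term is bounded below by a positive constant.

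All these vectors satisfy $\hat\varphi^\top Yv\le-c'\sqrt P$. The discarded row is independent of $(u,Y',W)$, so this event has exponentially small conditional probability for each $w$. As in Lemma 4, Markov's inequality shows that $m$ is dominated.

If $M=0$, property (iv) gives (3). Suppose now that $M>0$ and (3) fails.

*Lower bound on $\mathbb E[g\bar f]$.* We claim that $\mathbb E[g\bar f]\ge Mh^{3/2}/6$. For $h=A^{2/3}$, this follows from (i), (ii) and (2). In the other case, $g+a\ge2hM$ on $[0,2h]$, an interval of probability at least $h$. By (i) and (iv), $\mathbb E[(g+a)\bar f]\ge Mh^{3/2}/3$, while the failure of (3) gives $\mathbb E[a\bar f]\le Mh^{3/2}/6$.

Let $B=\max\{h+g(h)/M,\,2h\}$. By (i) and (iii), $g\le MB$ on $[0,h]$ and $g\ge M(B-2h)$ on $[h,2h]$. The latter interval has probability at least $h/2$, so $\mathbb E[g\bar f]\ge M\sqrt h\,(B-2h)/12$. Averaging the two bounds gives
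$$\mathbb E[g\bar f]\ge MB\sqrt h/24.\tag{4}$$

*A move that tilts the student.* Independently for each pattern, construct $u'$ as above and set
$$\iota=\operatorname{sign}(u\cos\tau-G'\sin\tau),\qquad G=\iota\,(u\sin\tau+G'\cos\tau),\qquad d=2u1_{\iota=-1}.$$
By rotation and sign symmetry, $u'$ is half-normal and $G$ is an independent standard Gaussian. Moreover,
$$u'\cos\tau+G\sin\tau=u-d.$$
Let $H$ be the Gaussian tail function. Then $\bar d(u):=\mathbb E[d\mid u]=2uH(u\cot\tau)$, and
$$\mathbb Ed=p(1-\cos\tau)\le\tau^2/2,\qquad \mathbb Ed^2\le C\tau^3.$$
Splitting at $u=h$ and using (i) and (ii), we obtain
$$\mathbb E[g\bar d]\le MB\tau^2/2+2H(h\cot\tau)AM\le M(B\tau^2/2+\tau^3).\tag{5}$$

Let $\chi\in\mathbb R^{D-1}$ be a fresh standard Gaussian. Let $\hat\chi$ and $\hat f$ be the unit vectors along $\chi$ and $f(u')$. Define $Z'=(u',Y')$, where
$$Y'=\hat f\chi^\top+(I-\hat f\hat f^\top)\big[G\hat\chi^\top+Y(I-\hat\chi\hat\chi^\top)\big].$$
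The bracket is a standard Gaussian matrix independent of $(u',\chi)$. Hence $Z'$ has the law of $Z$. Complete the move by setting
$$s_0=\big(M(\cos\tau-1),\,M\sin\tau\,\hat\chi\big),\qquad \zeta_0=Md-kf(u'),\qquad k=\frac{M\tau}{2\sqrt{\alpha_T}}.$$

Fix $w\in\mathcal W_m$. The conditional variances of $d$ and $f(u')$ given $u$ are bounded. By Chebyshev's inequality, their inner products with $\zeta$ and $t$ may be replaced by those of $\bar d$ and $\bar f$. Also $\chi\cdot v=O(1)$ in probability. It follows that $\|s+s_0\|^2=\|s\|^2+o(1)$ and
$$Y'\hat\chi=G+f(u')/\sqrt{\alpha_T}+o(1),\qquad Y'v=t-\mathbb E[a\bar f]\,f(u')+o(1).$$
The new stabilities are therefore
$$\Delta+\Big(\frac{M\sin\tau}{\sqrt{\alpha_T}}-\mathbb E[a\bar f]-k\Big)f(u')+o(1).$$
The coefficient is positive because (3) fails. By (4) and (5), the limiting cost is
$$2M\mathbb E[g\bar d]-2k\mathbb E[g\bar f]+\mathbb E\big(Md-kf(u')\big)^2\le M^2\tau^2\Big(-B+C\tau+\frac1{4\alpha_T}\Big).$$
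This is negative for large $\alpha_T$, since $B\ge2h$. Lemma 4 gives a contradiction. ∎

### 3. Proof of Theorem 1

First let $y=1$. For part (a), take $h=A^{2/3}$. Fix $\varepsilon>0$, and let $\mathcal C$ be the compact set of profiles that violate (3) by at least $\varepsilon$. For part (b), also require $\Delta\ge4hM$ almost surely.

Let $m\in\mathcal C$. If $S(m)=-\infty$, a small ball around $m$ contains no profile of a weight vector. Otherwise, Lemma 5 gives a dominating profile $m'$. Put $\Gamma=S(m')-S(m)>0$.

Clipping the stabilities at $T\ge L$ raises the energy by at most $LP|\Delta|^2/T$. Choose $T$ so that this is at most $\Gamma N/4$. Then choose a ball around $m$ containing at most $e^{N(S(m)+\Gamma/4)}$ vectors, small enough for Lemma 3 to apply with entropy loss $\Gamma/4$.

Apply that lemma to the stabilities of a vector $w^*$ of least energy in the ball. It produces $e^{N(S(m')-\Gamma/4)}$ vectors of energy at most $E(w^*)+\Gamma N/4$. The ball thus has Gibbs mass at most $e^{-\Gamma N/4}$. Finitely many balls cover $\mathcal C$, so its mass tends to zero, uniformly in the loss.

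We conclude that a sample satisfies
$$\langle Yv,\bar f(u)\rangle\ge\frac{\tau M}{3\sqrt{\alpha_T}}-o(1).$$
Both sides are bounded and linear in $w$, so the barycenter satisfies the same inequality. Since $Y$ is independent of $u$, we have $\|Y^\top\bar f(u)\|/P\le\alpha_T^{-1/2}+o(1)$. Hence $\|v\|\ge\tau M/3-o(1)$, and (1) gives $\epsilon_g\ge c\sqrt{h/\alpha_T}$.

For $y>1$, give each tuple the weight $\sum_{\tilde w}\exp(\gamma\sum_jw^j\cdot\tilde w)$, which does not depend on the data. Replace the cardinality of a set $\mathcal V$ by the total weight $\varpi(\mathcal V)$ of $\mathcal V^y$. For nonempty sets, $1\le\varpi\le e^{O(N)}$, and $\varpi^{1/y}$ is subadditive by Minkowski's inequality. The proof changes as follows.

- In Lemma 1, sum over weighted tuples and penalize the sum of their distances to $m$. Subadditivity gives part (a).
- Every step that discards exceptional vectors now discards tuples with an exceptional member. This multiplies its failure probability by at most $y$. The final Markov estimates in Lemmas 4 and 5 are applied to the first member.
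- In Lemma 3, repair all members. The map is at most $2^{y\#J}$-to-one and changes weights by a factor of at most $e^{2\gamma y\#J}$.

Thus the probability that all $y$ replicas lie in a given ball $\mathcal B$ of the cover is exponentially small. Put $\mathcal Z_{\mathcal B}(\tilde w)=\sum_{m(w)\in\mathcal B}e^{-E(w)+\gamma w\cdot\tilde w}$, and let $\mathcal Z$ be the unrestricted sum. Hölder's inequality gives
$$\frac{\sum_{\tilde w}\mathcal Z_{\mathcal B}\mathcal Z^{y-1}}{\sum_{\tilde w}\mathcal Z^y}\le\Big(\frac{\sum_{\tilde w}\mathcal Z_{\mathcal B}^y}{\sum_{\tilde w}\mathcal Z^y}\Big)^{1/y}.$$
The first replica therefore also lies in $\mathcal B$ with exponentially small probability. The rest is unchanged. ∎

## Appendix D: Margin ensembles and the optimal loss

### 1. Realizing a target

Put $R=p\mu_\star/\sqrt\alpha$.

**Lemma 6.** *Let $x_0(u)=M_0u+\varphi(u)$, with $\varphi$ bounded and continuous, and let $x\le x_0$ be continuous. Put $K=AM_0^2+\mathbb E\varphi^2$ and $\Theta=\mathbb Ee^{x-x_0}$. Suppose $0<\vartheta\le1/2$, $\sqrt K<(1-\vartheta)R$ and $C\sqrt\Theta\le\vartheta R$. Then some profile has $\Delta\ge x(u)$ almost surely and*
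$$S\ge\max\{0,\ \log2-(2K+C\Theta/\vartheta)/R^2\}.$$

*Proof.* Work in the Gaussian model. Divide the weights into blocks of relative sizes $\vartheta_1=1-\vartheta$ and $\vartheta_j=2^{1-j}\vartheta$ for $j\ge2$.

Suppose block $j$ is given a target $\omega_j$, determined by $Z$ and earlier blocks, with $\rho_j=\|\omega_j\|/(\vartheta_jR)\le1$. Sample its weights independently with means $\rho_j\operatorname{sign}(W_i\cdot\omega_j)$. This examines only one direction of each column. The block therefore contributes to $\omega$ the target $\omega_j$, plus fresh isotropic Gaussian noise, plus $o(1)$. The induced noise $r_j$ in the stabilities has entrywise variance $\vartheta_j(1+o(1))$. The entropy per weight is at least $\log2-\rho_j^2$.

Take $\omega_1=(\sqrt AM_0\theta,\varphi(u)/\sqrt P)$. For $j\ge2$, take $\omega_j=(0,e_j/\sqrt P)$, where
$$e_j=(x+2^{-j/4}-\Delta^{(j-1)})_+$$
and $\Delta^{(j)}$ is the contribution of the first $j$ blocks. Up to errors $o(1)$, we have $e_2\le(1-r_1)_+$ and $e_{j+1}\le(-r_j-c2^{-j/4})_+$ for $j\ge2$. Moreover, $e_{j+1}$ vanishes wherever $r_1+\dots+r_j\ge1+x-x_0$.

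Gaussian tail bounds, Cauchy–Schwarz and Lipschitz concentration now give, for each fixed $j\ge2$,
$$|e_j|^2\le C\Theta\exp(-c2^{j/2}).$$
All targets are therefore feasible, and $\sum_j\vartheta_j\rho_j^2\le(2K+C\Theta/\vartheta)/R^2+o(1)$.

Stop after $j$ blocks and choose the remaining weights uniformly. The result has $|(x-\Delta)_+|\le C2^{-j/2}$. By the law of large numbers, its log-probability under the sampling procedure is at most $-N(\log2-\sum_i\vartheta_i\rho_i^2)+o(N)$. This bounds the number of such vectors from below. Apply Lemma 1(a), and let $j\to\infty$ using compactness and upper semicontinuity. ∎

### 2. Proof of Theorem 2

We show that all but a vanishing fraction of solutions with margin $\kappa$ satisfy
$$M\le C(1+\kappa)A^{-1/3}.\tag{6}$$
Every weight vector has $M\le p\|F^\top\theta\|_1/\sqrt{ND}=R/\sqrt A+o(1)$. So (6) is immediate unless $R^2$ exceeds a large multiple of $(1+\kappa)^2A^{1/3}$.

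In that case, apply Lemma 6 with
$$x=\lceil\kappa\rceil+1,\qquad M_0=xA^{-1/3},\qquad \varphi=(x-M_0u)_+,\qquad\vartheta=1/2.$$
Only finitely many values of $\lceil\kappa\rceil$ occur, and $K,\Theta\le C(1+\kappa)^2A^{1/3}$. By Lemma 3, there are at least $2^N\exp(-C(1+\kappa)^2A^{1/3}P)$ solutions with margin $\kappa$.

For each fixed $w$, $M$ is centered Gaussian with variance $p^2/D$. Hence at most $2^N\exp(-DM_1^2/(2p^2)+o(N))$ vectors have $M\ge M_1>0$. Comparing the two counts proves (6).

Equations (1) and (6) give $\epsilon_g(w)\ge c\,\alpha_T^{-1/3}/(1+\kappa)$. Also, $\kappa\ge4hM$ for $h=c\min(\kappa,1)A^{1/3}$. If $h\ge A^{2/3}$, apply Theorem 1(b), rounding $h$ down to the finite grid $2^jA^{2/3}$. Otherwise apply Theorem 1(a). Either way, both the sample and the barycenter have error at least $c\sqrt{\min(\kappa,1)}\,\alpha_T^{-2/3}$. Together these bounds give the theorem. ∎

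### 3. Proof of Theorem 3

We use Gordon's inequality [19]. For compact index sets and continuous $\Psi$, the lower tail of $\min_v\max_\lambda[\lambda\cdot Yv+\Psi(v,\lambda)]$ is at most twice the lower tail obtained by replacing $\lambda\cdot Yv$ with $\|v\|\,\lambda\cdot G+\|\lambda\|\,\chi\cdot v$. Here $G,\chi$ are independent standard Gaussian vectors.

Apply this with $\|v\|=\sigma$, $\lambda\ge0$ and $\|\lambda\|\le1$, and take a net in $(M,\sigma)$. Uniformly over bounded $s$, it gives
$$|(h-Zs)_+|\ge\sqrt{Q(M,\sigma)}-\frac{\sigma}{\sqrt{\alpha_T}}-o(1),\qquad Q(M,\sigma)=\mathbb E(h-Mu-\sigma G)_+^2.\tag{7}$$
The Sudakov–Fernique inequality and concentration give $\max_w\|Ww\|\le pN+\sqrt{N(P+D)}+o(N)$. Thus $\|\omega(w)\|\le R+1$ for all $w$.

Below, $o_\alpha$ denotes an error that vanishes when $N\to\infty$ and then $\alpha\to0$.

*A trial solution.* Define
$$b=\frac{A-\mathbb E[u(h-u)_+]}{p},\qquad \varphi_0=b+(h-u)_+,\qquad K_0=A+\mathbb E\varphi_0^2.$$
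Then $0\le b\le2h^{3/2}$ and $A\le K_0\le4A$. Set $\vartheta=R^{-1/2}$ and $\Lambda=(1-2\vartheta)R/\sqrt{K_0}\asymp\sqrt{N/D}$.

Apply Lemma 6 with $x=x_0=\Lambda(u+\varphi_0)$, and then Lemma 3 with target $x_0-1$ and large $T$. This produces a solution with margin $\kappa=\Lambda(h+b)-1$ and mean stability at least $\mathbb Ex_0-2$. Vectors with mean stability below $\mathbb Ex_0-3$ therefore have total Gibbs mass at most $2^Ne^{-N}$.

*Locating the remaining solutions.* By Lemma 1(a), it suffices to bound $M$ and $\|v\|$ for profiles with $S(m)\ge0$, $\Delta\ge\kappa$ and $\mathbb E_m\Delta\ge\mathbb Ex_0-3$. Take $w\in\mathcal W_m$ in the Gaussian model, and divide $s,\zeta,\Delta$ by $\Lambda$. Write $\sigma=\|v\|$. Then
$$A\|s\|^2+|\zeta|^2\le K_0+o_\alpha,\qquad \langle1,\Delta\rangle\ge\mathbb E(u+\varphi_0)-o_\alpha,\qquad \Delta\ge h+b-o_\alpha .$$
The last relation holds in $|\cdot|$, by Lemma 1(b). The first gives $\|s\|\le3$.

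Put $U(M)=AM^2-2bpM+Q(M,0)$. Subtracting $2b$ times the second relation from the first yields
$$A\|s\|^2+|\zeta-b|^2-2b\langle1,Zs\rangle\le U(1)+o_\alpha .$$
Now use $\zeta-b\ge h-Zs-o_\alpha$, equation (7), and $\langle1,t\rangle\le\sigma/\sqrt{\alpha_T}+o(1)$. We obtain
$$\Xi:=[U(M)-U(1)]+[Q(M,\sigma)-Q(M,0)]\le\frac{2\sigma\big(b+\sqrt{Q(M,\sigma)}\big)}{\sqrt{\alpha_T}}+o_\alpha.\tag{8}$$

The choice of $b$ makes $U'(1)=0$, so by convexity the first bracket is at least $A(M-1)^2$. The second is at least $ch\sigma^2$, because
$$\partial Q/\partial(\sigma^2)=\mathbb P(Mu+\sigma G<h)\ge ch.$$

We also have $Q(M,\sigma)\le h^3+5\Xi$. For $M\ge1/2$, this follows from $Q(M,0)\le h^3$. For $M<1/2$, use $Q(M,0)\le U(M)-U(1)+A+h^3$ and $A\le4[U(M)-U(1)]$.

Substituting into (8) gives
$$A(M-1)^2+ch\sigma^2\le\Xi\le C\sigma h^{3/2}/\sqrt{\alpha_T}+C\sigma^2/\alpha_T+o_\alpha .$$
Since $h\alpha_T$ is large, for small $\alpha$ we get $\sigma\le C\sqrt{h/\alpha_T}$ and $|M-1|\le Ch\le1/2$. Undo the scaling and apply (1), noting that $\Lambda\to\infty$ as $\alpha\to0$.

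When $h=h_*$, we have $b=0$, so the condition on the mean stability was not used. ∎

## Appendix E: The algorithm

We prove Theorem 4. Reserve a set $J$ of $\lceil3\sqrt{NP}/c_1\rceil$ columns. Until the last step, $X$ and $F$ denote the remaining columns. Put $V=pZ/\sqrt D$.

Given $Z$, the pairs $(X_i,F_i)$ are independent and subgaussian. Covariance estimation and Appendix A give, in operator norm,
$$XX^\top/N=VV^\top+\mu_\star^2I+o_\alpha,\qquad FX^\top/N=V^\top+o_\alpha .$$
All eigenvalues of $V^\top V$ are of order $\alpha_T$. Hence the projector $\Pi$ onto the top $D$ eigenvectors of $XX^\top$ is within $o_\alpha$ of the projector onto the column space of $Z$.

*Step 1: choose target stabilities.* Minimize $|x-\Pi x|$ subject to $x\ge0$ and $\langle1,x\rangle=1$. The feasible point $u/\langle1,u\rangle$ shows that the minimum is $o_\alpha$. The minimizer has $|x|\ge1$; rescale it so that $|x|=1$.

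Then $x=Zs_*+o_\alpha$ for some $s_*$ with $1/2\le\|s_*\|\le2$, and $|(-Zs_*)_+|=o_\alpha$. Let $\psi$ be the angle between $s_*$ and $\theta$. At $h=0$,
$$Q(\cos\psi,\sin\psi)=(\psi-\sin\psi\cos\psi)/\pi\ge c\psi^3.$$
Equation (7) gives $c\psi^{3/2}\le\psi/\sqrt{\alpha_T}+o_\alpha$. Thus $\psi\le C/\alpha_T$ for small $\alpha$.

*Step 2: interpolate with real weights.* Set $\Lambda=\alpha_T^{3/2}/c_1$ and $\hat w=\Lambda\sqrt N\,X^\top(XX^\top)^{-1}x$. Then $\Delta(\hat w)=\Lambda x$, $\|\hat w\|^2\le C\Lambda^2P$, and
$$s(\hat w)=\Lambda(V^\top V+\mu_\star^2I)^{-1}V^\top Vs_*+o_\alpha=\Lambda\big(s_*+O(1/\alpha_T)\big).$$

*Step 3: round.* At most $C\Lambda^2P$ entries of $\hat w$ lie outside $[-1,1]$. Set them to zero. By a union bound, every submatrix of $X$ or $F$ with that many columns has norm at most $C(\alpha_T)\sqrt{P\log(1/\alpha)}$. So this changes $\Delta$ and $s$ by $o_\alpha$.

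Round all entries independently to $\pm1$, preserving their means. The changes in $\Delta$ and $s$ have expected squared norm at most $1$. By concentration of convex Lipschitz functions, both norms are at most $2$. We now have $\Delta=\Lambda x-e$ with $|e|\le2$, after absorbing the $o_\alpha$ term into the slack in this bound.

*Step 4: repair.* Apply Lemma 2 to the reserved columns, with $\rho=1$ and target $e+1$. The final stabilities are at least $\Lambda x+1-C\sqrt\alpha>0$.

The reserved weights change $s$ by at most $p\|F_J\|\sqrt{\#J/(ND)}\le C\sqrt{\alpha_T}/c_1=C\Lambda/\alpha_T$. The output is therefore a binary solution with $s=\Lambda(s_*+O(1/\alpha_T))$. Equation (1) gives $\epsilon_g\le C/\alpha_T$. ∎
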